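# Exact Minimax Rates for the Components of Additive Regression Models under Strongly Dependent Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The components of an additive regression model can be estimated at the one-dimensional rate when the design is comparable to an independent one. They need not be identified when one predictor determines another. This paper determines what happens between these extremes.

We measure the dependence between a predictor and the others by $\mathbb E\,\Phi(\rho)$, where $\rho$ is the density of their joint law relative to the product of the two marginal laws. For every concave increasing $\Phi$ and every Hölder smoothness $s>1/2$, we find the minimax $\mathbb L_2$ risk of a component up to constants. One linear estimator, which depends only on $s$, attains it for all $\Phi$.

The one-dimensional rate holds if and only if the constraint bounds Pearson's mean square contingency. Rényi information of order $q<2$ gives a continuum of slower rates, and Shannon information gives the rate $(\log n)^{-2s}$ when $s\ge1$. For $s<1$, the components are identified throughout the class if and only if $\int^\infty\Phi(u)u^{s-2}du=\infty$.

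We also find the minimax exponent when the design density is only assumed to be bounded in $\mathbb L_q$.

**Keywords:** additive models, concurvity, random design, minimax rates, measures of dependence

## 1. Introduction

An additive model describes a response through a sum of functions of one predictor each. Each function can be plotted and interpreted, and Stone [2] showed that each can be estimated at the rate of a regression on one variable. Both benefits depend on the design. If $X_2=X_1$, only $f_1+f_2$ can be learned. This non-linear form of collinearity is called concurvity [3].

Schnaidt Grez and Vidakovic [1] estimate the components from empirical wavelet coefficients, weighted by the inverse of an estimated design density. They require this density to be smooth and bounded away from zero and infinity on the whole cube. They also report that the estimator becomes unstable when parts of the cube are thinly sampled. Strong dependence between predictors produces exactly such designs. We therefore ask how much dependence any estimator can tolerate, and what it costs.

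We answer this question for a whole family of dependence measures. The table gives the main special cases. Here $\rho$ is the density ratio defined in Section 1.1, $s>1/2$ is the smoothness, and $\alpha=\min(s,1)$.

| Quantity assumed bounded | Minimax squared error of a component |
|---|---|
| $\mathbb E\rho$ (mean square contingency) | $n^{-2s/(2s+1)}$ |
| $\mathbb E\rho^{q-1}$, $\;2-\alpha<q<2$ | $n^{-2s/(2s+d_q)}$, where $d_q=\frac{\alpha(3-q)}{q+\alpha-2}$ |
| $\mathbb E\rho^{q-1}$, $\;1<q=2-s$ | $(\log n)^{-2}$ |
| $\mathbb E\rho^{q-1}$, $\;1<q<2-s$ | not identified |
| $\mathbb E\log\rho$ (mutual information) | $(\log n)^{-2s}$ if $s\ge1$; not identified if $s<1$ |

The main new tool is a sharp lower bound on the dependence needed for a smooth function of one predictor to be nearly cancelled by a function of the others.

The closest earlier work falls into four groups.

(i) **Two-sided density bounds.** The rate theory for splines [2], marginal integration [4], smooth backfitting [5] and two-step estimators [6] uses design densities bounded above and below. So does the recent minimax theory of Ferrere, Gamboa and Loubes [7]. Under such bounds, the strength of the dependence affects only constants.

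(ii) **Angle conditions.** Wahl [8] assumes a positive angle between the component spaces. Van de Geer and Muro [9] assume, in our notation, that $\mathbb E\rho<2$, which implies such an angle. Our classes contain designs for which the angle is zero.

(iii) **Qualitative results.** Rényi [10] and Breiman and Friedman [11] use finite mean square contingency to make conditional expectation operators compact. Newey, Powell and Vella [12] use differentiability and a rank condition to identify additive components. These conditions alone do not give rates.

(iv) **Methods that we borrow.** Our estimator follows Donoho's minimax linear approach [13]. The use of the gaps of a Cantor set when $s<1$ is inspired by Besicovitch and Taylor [14]. The selection of doubling intervals in Appendix B is a familiar device from harmonic analysis.

### 1.1. About Measures of Dependence

Let $\mathbf X=(X_1,\dots,X_p)$ have law $P$, and let $\mathbf X_{-j}$ omit the $j$-th entry. Let $Q_j$ be the product of the laws of $X_j$ and $\mathbf X_{-j}$. When $P\ll Q_j$, put $\rho_j=dP/dQ_j$. If $\mathbf X$ has a density $h$, then $\rho_j=h/(h_jh_{-j})$. Expectations of functions of $\rho_j$ are taken under $P$.

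A *gauge* is a continuous, concave, non-decreasing function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$ and $\Phi(1)=1$. We measure dependence by $\mathbb E\Phi(\rho_j)$, which equals one under independence. There are three standard examples.

- For $\Phi(u)=u$, it is one plus the mean square contingency.
- For $\Phi(u)=u^{q-1}$ with $1<q\le2$, it is $\exp\{(q-1)D_q(P\|Q_j)\}$, where $D_q$ is the Rényi divergence.
- For $\Phi(u)=\log_2(1+u)$, it lies between $I$ and $I+1$, where $I$ is the mutual information in bits.

By concavity, $\Phi(u)/u$ is non-increasing. Also,
$$\Phi(u)=\int_{(0,\infty]}\min(u,t)\,\pi(dt),\tag{1}$$
where $\pi$ is the positive measure with $\pi((u,\infty])=\Phi'_+(u)$.

## 2. Estimation in Additive Regression Models with Dependent Designs

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^p$, $p\ge2$, and
$$Y=f(\mathbf X)+\sigma\epsilon,\qquad f(\mathbf x)=\beta_0+\sum_{j=1}^pf_j(x_j).$$

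### 2.1. Problem statement and derivation of the Estimator

For $s>0$, let $\underline s=\lceil s\rceil-1$. Let $\|g\|_s$ be the maximum of $\|g\|_\infty,\dots,\|g^{(\underline s)}\|_\infty$ and the Hölder seminorm of order $s-\underline s$ of $g^{(\underline s)}$. Write $\operatorname{osc}g=\max g-\min g$. Note that $\|g\|_s\le1$ implies $\operatorname{osc}g\le1$. We assume:

**(A1)** $\epsilon$ is independent of $\mathbf X$, with mean zero and variance one, and $\sigma>0$.

**(A2)** $\beta_0\in\mathbb R$, and each $f_j$ satisfies $\int_0^1f_j=0$ and $\|f_j\|_s\le L$. This class is denoted by $\mathcal F(L)$.

**(A3)** Each $X_j$ has a density that is at least $m$ on $[0,1]$, where $0<m\le1$.

**(A4)** Each $\rho_j$ exists and $\mathbb E\Phi(\rho_j)\le M$, where $M\ge4$.

Let $\mathcal D(\Phi,M)$ be the set of designs satisfying (A3) and (A4). For a class of designs $\mathcal D$, define
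$$\mathcal R_n(\mathcal D)=\inf_{\tilde f_1}\ \sup_{P\in\mathcal D}\ \sup_{f\in\mathcal F(L)}\mathbb E\int_0^1(\tilde f_1-f_1)^2,$$
computed with Gaussian errors.

Inverse density weights are unavailable here, since the joint density may vanish on most of the cube. We instead choose weights that balance worst-case bias and variance. For $x\in[0,1]$ and $w\in\mathbb R^n$, put
$$b_j(w,x)=\sup_{f\in\mathcal F(1)}\Big|\sum_{i=1}^nw_if(\mathbf X_i)-f_j(x)\Big|,\qquad V_j(x)=\min_w\{b_j(w,x)^2+|w|^2\}.$$
With $\hat w$ the minimizer, the estimators are
$$\hat f_j(x)=\sum_{i=1}^n\hat w_iY_i,\qquad \hat\beta_0=\frac1n\sum_{i=1}^n\Big(Y_i-\sum_{j=1}^p\hat f_j(X_{ij})\Big).\tag{2}$$
The choice $w=0$ shows that $V_j\le1$. For $f\in\mathcal F(L)$, the bias–variance decomposition gives
$$\mathbb E\big[(\hat f_j(x)-f_j(x))^2\mid\mathbf X_1,\dots,\mathbf X_n\big]\le\max(L,\sigma)^2\,V_j(x).\tag{3}$$

#### Remarks

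(i) The estimator uses $s$, but not $\Phi$, $M$, $m$, $L$ or $\sigma$.

(ii) The quantity $b_j$ is finite exactly when $\sum_i w_i=0$. On this hyperplane the criterion is strictly convex, coercive and jointly continuous. Thus $\hat w$ is unique, and it is continuous in $x$ and the design points.

(iii) For non-integer $s$, the criterion has an explicit wavelet version. Let $\psi_{Jk}$ be a sufficiently regular wavelet basis of the interval [15], including the coarse scaling functions. When $\sum_i w_i=0$, $b_j$ is within constant factors of
$$\sum_{l=1}^p\sum_{J,k}2^{-J(s+1/2)}\Big|\sum_iw_i\psi_{Jk}(X_{il})-\mathbf 1_{\{l=j\}}\Big(\psi_{Jk}(x)-\int_0^1\psi_{Jk}\Big)\Big|.$$
Using this expression changes only the constants below.

#### Proposition 1

*Let $s>1/2$. There is $C_0$, depending only on $s$, with the following property. Let $P$ be any law on $[0,1]^p$ and let $0<A\le1$. Suppose that every $f\in\mathcal F(1)$ with $\operatorname{osc}f_j=A$ satisfies*
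$$\mathbb E\min(|f(\mathbf X)|,A)^2>\frac{C_0}{n}\big(1+p^{1+1/s}A^{2-1/s}\big).\tag{4}$$
*Then $\mathbb E\sup_xV_j(x)\le3A^2$.*

The proof is in Appendix A.

### 2.2. The Dependence Needed to Hide a Component

By Proposition 1, it remains to understand how nearly a component of oscillation $A$ can be cancelled by the others. Recall that $\alpha=\min(s,1)$. For $0<A\le1$ and $T>0$, define
$$\Delta(A,T)=A^{2-\alpha/s}\,T^{-1-\alpha},\qquad 
\mathcal J(A,T)=\begin{cases}A^{1/s}\,\Phi(T),&s\ge1,\\[4pt] A\displaystyle\int_{A^{-1/s}}^{T}\Phi(u)u^{s-2}du,&s<1.\end{cases}$$
The integral is read as zero if $T<A^{-1/s}$. The next two results show that cancellation up to mean square $\Delta(A,T)$ costs dependence $\mathcal J(A,T)$. Both hold for every $s>0$.

#### Proposition 2

*Suppose that $X_j$ has a density at least $m$ and that $\rho_j$ exists. Let $\|g\|_s\le1$, $\operatorname{osc}g=A>0$ and $T\ge A^{-1/s}$, and let $G$ be any measurable function. There is $c_1>0$, depending only on $s$ and $m$, such that*
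$$\mathbb E\min\big(|g(X_j)+G(\mathbf X_{-j})|,A\big)^2\le c_1\Delta(A,T)$$
*implies $\mathbb E\Phi(\rho_j)\ge c_1\mathcal J(A,T)$ for every gauge $\Phi$.*

The proof is in Appendix B.

#### Proposition 3

*There is $C_1$, depending only on $s$, with the following property. For every $0<A\le1$ and $T>0$, there are a design with a density and uniform marginals, and a function $g$ with $\|g\|_s\le C_1$, such that $g=0$ on $[0,\frac14]$, $g=A$ on $[\frac34,1]$, and*
$$\mathbb E\big(g(X_1)-g(X_2)\big)^2\le C_1\Delta(A,T),\qquad \max_j\mathbb E\Phi(\rho_j)\le3+C_1\mathcal J(A,T)$$
*for every gauge $\Phi$. If $s<1$, the value $T=\infty$ is also allowed.*

The proof is in Appendix C.

### 2.3. $\mathbb L_2$ Risk Analysis

Let $T_n(A)$ solve $\Delta(A,T)=1/n$, and put $H_n(A)=\mathcal J(A,T_n(A))$. Explicitly,
$$H_n(A)=\begin{cases}A^{1/s}\,\Phi\big(\sqrt{nA^{2-1/s}}\big),&s\ge1,\\[4pt] A\displaystyle\int_{A^{-1/s}}^{(nA)^{1/(1+s)}}\Phi(u)u^{s-2}du,&s<1.\end{cases}$$
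On $[n^{-s/(2s+1)},1]$ this function is continuous and non-decreasing, and it is at most one at the left endpoint. Define
$$r_n=\max\big\{A\in[n^{-s/(2s+1)},1]:\ H_n(A)\le M\big\}.$$

#### Theorem 4 (main result)

*Let $s>1/2$. For every gauge $\Phi$, every $M\ge4$ and every $n\ge1$,*
$$c\,r_n^2\le\mathcal R_n(\mathcal D(\Phi,M))\le C\,r_n^2,$$
*where the positive constants $c$ and $C$ do not depend on $\Phi$, $M$ or $n$. More precisely:*

*(a) Under (A1)–(A4), the estimator (2) satisfies $\sup_x\mathbb E(\hat f_j(x)-f_j(x))^2\le Cr_n^2$. The constant depends only on $s,m,L,\sigma$ and an upper bound $\Gamma$ for $p^{1+1/s}r_n^{2-1/s}$.*

*(b) The lower bound holds even if the design law is known, and $c$ depends only on $s,L,\sigma$.*

*(c) For fixed $p$, the minimax squared error for $f$ in $\mathbb L_2([0,1]^p)$ is also of order $r_n^2$.*

#### Corollary 5 (the two thresholds)

*Fix $s>1/2$, $p$, $\Phi$ and $M$.*

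*(a) The minimax risk is $O(n^{-2s/(2s+1)})$ if and only if $\lim_{u\to\infty}\Phi(u)/u>0$.*

*(b) The minimax risk tends to zero if and only if*
$$\Phi(\infty)=\infty\quad(s\ge1),\qquad\qquad\int_1^\infty\Phi(u)u^{s-2}du=\infty\quad(s<1).\tag{5}$$

*For every $0<s<1$, condition (5) is also necessary and sufficient for the components to be identified under all designs in $\mathcal D(\Phi,M)$.*

#### Corollary 6 (Rényi and Shannon information)

*Fix $s>1/2$ and $p$, and let $\Phi(u)=u^{q-1}$ with $1<q\le2$. If $q>2-\alpha$, then uniformly in $M\ge4$,*
$$\mathcal R_n\asymp\min\Big\{1,\frac{M^{\gamma}}n\Big\}^{2s/(2s+d_q)},\qquad d_q=\frac{\alpha(3-q)}{q+\alpha-2},\quad\gamma=\frac{1+\alpha}{q+\alpha-2}.$$
*If $q=2-s$ and $M$ is fixed, then $\mathcal R_n\asymp(\log n)^{-2}$. If $q<2-s$, identification fails.*

*For $\Phi(u)=\log_2(1+u)$ and fixed $M$, we have $\mathcal R_n\asymp(\log n)^{-2s}$ if $s\ge1$, and identification fails if $s<1$.*

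Theorem 4 and both corollaries are proved in Appendix D.

One may prefer to constrain the design density $h$ itself. Let $\mathcal L(q,M)$ consist of the densities that satisfy (A3) and $\int h^q\le M$. For $p\ge3$, Theorem 4 does not give the right exponent for this class, because $h_{-j}$ can be small. A separate argument, which uses the additivity of the other components, is needed.

#### Theorem 7

*Fix $s>1/2$, $p\ge2$ and $M\ge4$.*

*(a) If $2-\alpha<q\le2$, then $\mathcal R_n(\mathcal L(q,M))=n^{-2s/(2s+d_q)+o(1)}$, and the estimator (2) attains this exponent. If $1<q<2-s$, identification fails.*

*(b) Let $p\ge3$, $m\le1/3$ and $1<q<\infty$. If $M$ exceeds a constant depending only on $q$, then $n^{2s/(2s+1)}\mathcal R_n(\mathcal L(q,M))\to\infty$.*

The proof is in Appendix E. Square integrability is thus the threshold for the one-dimensional exponent. With three or more predictors, however, no finite $q$ guarantees the exact one-dimensional rate.

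#### Remarks and comments

(i) The number $d_q$ acts as a dimension. It increases from $1$ to $\infty$ as $q$ decreases from $2$ to $2-\alpha$, and it does not depend on $p$.

(ii) The constants in Theorem 4(a) and (b) are free of $p$ as long as $p\le r_n^{-(2s-1)/(s+1)}$.

(iii) The designs of [1, 2] lie in the easiest class, since $\mathbb E\rho_j=\int h^2/(h_jh_{-j})\le\sup h/m$.

(iv) For $s\ge1$, the estimator is consistent under every fixed design that has a density and satisfies (A3). To see this, choose $t_i\ge2^i$ with $\max_j\mathbb E\min(\rho_j/t_i,1)\le2^{-i}$. Then apply Theorem 4(a) to the unbounded gauge proportional to $\sum_i\min(u/t_i,1)$. For each $s<1$, the corresponding statement is false for every estimator.

### 2.4. Illustration and considerations

Consider two predictors and $s=2$. The orders $q=2$, $3/2$ and $4/3$ give the risks $n^{-4/5}$, $n^{-4/7}$ and $n^{-4/9}$. The last two are the usual rates for unrestricted regression in dimensions three and five. Bounded mutual information gives only $(\log n)^{-4}$.

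The least favourable designs are unions of squares along the diagonal. Two large squares carry most of the data, and a chain of small squares links them. Inside the large squares, adding a constant to $f_1$ and subtracting it from $f_2$ has no effect on the response. Whether the same constant was used in both can be learned only from the chain. For $s<1$, the components can change along a Cantor set, which the chain may miss entirely.

### 2.5. Conclusions and Discussion

We have determined the cost of dependence for component estimation under every concave gauge. Mean square contingency is the weakest such constraint that preserves the one-dimensional rate, and (5) is the exact condition for uniform consistency.

Some questions remain open. Our upper bounds require $s>1/2$, although Propositions 2 and 3 do not. The estimator requires knowledge of $s$. We also have not determined the size of the factor $n^{o(1)}$ in Theorem 7.

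## Appendix A. Proof of Proposition 1

**Step 1: duality.** Fix the design points. Write $Sf=(f(\mathbf X_i))_{i\le n}$ and $N(f)=\max_l\|f_l\|_s$, and put
$$\omega=\sup\{\operatorname{osc}f_j:\ N(f)\le1,\ |Sf|\le1\}.$$
Since $f_j$ integrates to zero, homogeneity gives $|f_j(x)|\le\omega\,(N(f)+|Sf|)$.

By the Hahn–Banach theorem, the functional $(f,Sf)\mapsto f_j(x)$ extends to all pairs $(f,y)$ with $y\in\mathbb R^n$, with the bound $\omega(N(f)+|y|)$. The extension has the form $\ell(f)+w\cdot y$, where $|\ell(f)|\le\omega N(f)$ and $|w|\le\omega$. Hence $b_j(w,x)\le\omega$, and so $\sup_xV_j(x)\le2\omega^2$.

**Step 2: from the sample to the population.** Put $\tau_i=2^{-i}A$ for $i\ge1$. The unit Hölder ball has uniform $\tau$-entropy at most $C\tau^{-1/s}$ [16, Theorem 2.7.1]. By approximating each summand of $f$, we obtain a uniform $\tau_i/4$-net $\mathcal N_i$ of $\{f\in\mathcal F(1):|\beta_0|\le p+1\}$ with
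$$\log|\mathcal N_i|\le Cp^{1+1/s}\tau_i^{-1/s}.$$

Let $P_n$ be the empirical law of the design. For a fixed set $E$, Chernoff's bound gives $P(E)\le2P_n(E)+8u/n$ with probability at least $1-e^{-u}$. Apply this to the sets $\{|\bar f|>3\tau_i/4\}$, $\bar f\in\mathcal N_i$, with $u_i=\log|\mathcal N_i|+i+A^{-2}$. All these inequalities hold on an event $\mathcal E$ of probability at least $1-e^{-1/A^2}\ge1-A^2$.

Suppose $N(f)\le1$ and $|Sf|\le1$. Then $|\beta_0|\le p+1$, so on $\mathcal E$,
$$P(|f|>\tau_i)\le2P_n(|f|>\tau_i/2)+8u_i/n\qquad\text{for all }i.$$
For real $y$ we have
$$\min(|y|,A)^2\le4\sum_i\tau_i^2\mathbf 1_{\{|y|>\tau_i\}},\qquad\sum_i\tau_i^2\mathbf 1_{\{|y|>\tau_i/2\}}\le\tfrac{16}3y^2.$$
Therefore
$$\mathbb E\min(|f(\mathbf X)|,A)^2\le\frac{43}n+\frac{32}n\sum_i\tau_i^2u_i\le\frac{C_0}n\big(1+p^{1+1/s}A^{2-1/s}\big).$$
The series converges because $s>1/2$.

**Step 3: conclusion.** If such an $f$ had $\operatorname{osc}f_j\ge A$, we could shrink it until $\operatorname{osc}f_j=A$. On $\mathcal E$, this would contradict (4). Thus $\omega\le A$ on $\mathcal E$. Since $V_j\le1$ always, $\mathbb E\sup_xV_j(x)\le2A^2+A^2$. ∎

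## Appendix B. Proof of Proposition 2

Write $\Lambda=A^{1/s}$, $\rho=\rho_j$, $U=g(X_j)$ and $W=-G(\mathbf X_{-j})$. Put
$$D=\mathbb E\min(|U-W|,A)^2,\qquad K=(\Lambda T)^\alpha\ge1.$$
Then $\Delta(A,T)=\Lambda A^2K^{-1-1/\alpha}$.

**Step 1: every band of levels has mass.** We claim that there is $c_0\in(0,1]$, depending only on $s$, such that
$$\operatorname{Leb}\{g\in I\}\ge c_0\Lambda k^{-1/\alpha}\tag{B.1}$$
for every integer $k\ge1$ and every interval $I$ in the range of $g$ of length at least $A/(5k)$.

By continuity, there is an interval $(x,y)$ on which $g$ stays in the interior of $I$ and passes from one endpoint of $I$ to the other. If $s\le1$, then $y-x\ge(A/(5k))^{1/s}$.

Now let $s>1$. Any point $z$ lies in a subinterval of $[0,1]$ of length $\Lambda$. On that subinterval, the Taylor polynomial of degree $\underline s$ at $z$ is within $\Lambda^s=A$ of $g$, and hence within $2A$ of $g(z)$. Markov's inequality for polynomials gives $|g'(z)|\le4\underline s^2A/\Lambda$. Thus $y-x\ge\Lambda/(20\underline s^2k)$, which proves (B.1).

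**Step 2: selecting doubling intervals.** Fix an integer $1\le k\le K$, and put
$$a_0=mc_0\Lambda k^{-1/\alpha},\qquad\tau_0=A/(10k).$$
Write $I(u,\tau)=[u-\tau,u+\tau)$ and $a(u,\tau)=P(U\in I(u,\tau))$. Divide the range of $g$, without its maximum, into $k$ disjoint windows of the form $I(u_0,5\tau_0)$.

In each window, start from $(u,\tau)=(u_0,\tau_0)$. By (B.1), $a(u_0,\tau_0)\ge a_0$. If $a(u,3\tau)>24a(u,\tau)$, split $I(u,3\tau)$ into six intervals of radius $\tau/2$. One of them has mass greater than $4a(u,\tau)$. Move to that interval and repeat.

At each move the mass more than quadruples, so the process stops. The product $a(u,\tau)\tau^2$ never decreases. The centre moves by at most $5\tau/2$, so the intervals $I(u,5\tau)$ are nested. The final pair $(u,\tau)$, with $a=a(u,\tau)$, therefore satisfies
$$a\ge a_0,\qquad a\tau^2\ge a_0\tau_0^2,\qquad a(u,3\tau)\le24a,$$
and $I(u,3\tau)$ lies in its window.

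**Step 3: each window contributes error or dependence.** For each window, define
$$R=\{U\in I(u,\tau),\ W\in I(u,2\tau)\},$$
$$E=\{|U-W|\ge\tau\}\cap\big(\{U\in I(u,\tau)\}\cup\{W\in I(u,2\tau)\}\big).$$
The sets $R$ are disjoint, and each outcome belongs to at most two of the sets $E$.

Suppose $k_1$ windows have $P(E)>a/2$. Then $2D\ge k_1a_0\tau_0^2/2$. If $c_1\le mc_0/800$, the hypothesis and $k\le K$ give $D\le a_0A^2/(800k)$. Hence $k_1\le k/2$.

In each remaining window,
$$P(R)\ge a-P(E)\ge a/2,\qquad P(W\in I(u,2\tau))\le a(u,3\tau)+P(E)\le25a.$$
Since $R$ is a product set, $Q_j(R)\le25a^2$. Thus $P(R\cap\{\rho<1/(100a)\})\le a/4$. For every $t\in(0,\infty]$, it follows that
$$\mathbb E[\min(\rho,t)\mathbf 1_R]\ge\frac a4\min\Big(\frac1{100a},t\Big)\ge\frac{\min(1,a_0t)}{400}.$$
Summing over these windows gives
$$\mathbb E\min(\rho,t)\ge\frac{mc_0}{800}\,k\min\big(1,\Lambda tk^{-1/\alpha}\big).$$

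This holds for every integer $1\le k\le K$. Take $k=1$ if $\Lambda t\le1$, and $k=\lfloor\min\{(\Lambda t)^\alpha,K\}\rfloor$ otherwise. We obtain
$$\mathbb E\min(\rho,t)\ge\frac{mc_0}{1600}\min\{\Lambda t,(\Lambda t)^\alpha,K\}.\tag{B.2}$$

**Step 4: passing to all gauges.** Both $\mathbb E\Phi(\rho)$ and $\mathcal J(A,T)$ are linear in $\Phi$. By (1) and Tonelli's theorem, it suffices to treat the functions $\Phi(u)=\min(u,t)$.

If $s\ge1$, then $\mathcal J=\min(\Lambda t,K)$, which is the minimum in (B.2). If $s<1$, then
$$\mathcal J=\Lambda^s\int_{1/\Lambda}^T\min(u,t)u^{s-2}du\le\min\Big\{\frac{\Lambda t}{1-s},\ \frac{(\Lambda t)^s}{s(1-s)},\ \frac Ks\Big\}.$$
The three bounds follow, respectively, from $\min(u,t)\le t$, from integrating over $(0,\infty)$, and from $\min(u,t)\le u$. In both cases (B.2) gives the claim, after decreasing $c_1$. ∎

## Appendix C. Proof of Proposition 3

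Let $(B_i)$ be intervals that partition $[0,1]$ up to a null set. Choose $i$ with probability $|B_i|$, and let $(X_1,X_2)$ be uniform on $B_i\times B_i$. Let the other predictors be uniform and independent. All marginals are then uniform, and $\rho_j=1$ for $j\ge3$. On $B_i\times B_i$ we have $h=\rho_1=\rho_2=1/|B_i|$.

Put $\varphi(a)=a\Phi(1/a)$. This function is non-decreasing and at most one on $(0,1]$. For $j=1,2$,
$$\mathbb E\Phi(\rho_j)=\sum_i\varphi(|B_i|),\qquad\mathbb E(g(X_1)-g(X_2))^2\le\sum_i|B_i|\,(\operatorname{osc}_{B_i}g)^2.\tag{C.1}$$

Let $\Lambda=A^{1/s}$ and $Z=[\frac14,\frac14+\frac\Lambda2]$. We take $g(x)=A\chi(2(x-\frac14)/\Lambda)$, where $\chi$ is non-decreasing, equal to zero on $(-\infty,0]$, and equal to one on $[1,\infty)$. The two intervals outside $Z$ are blocks. They contribute at most $2$ to the first sum in (C.1), and nothing to the second.

**Case $s\ge1$.** Take $\chi$ infinitely differentiable. By scaling, $\|g\|_s\le C$. Divide $Z$ into $k=\max(1,\lfloor\Lambda T\rfloor)$ equal blocks.

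If $k=1$, the single block contributes at most one to the first sum. Otherwise the blocks contribute $\frac\Lambda2\Phi(2k/\Lambda)\le\Lambda\Phi(T)$. Since $k\ge\Lambda T/2$, the second sum is at most $C\Lambda(A/k)^2\le C\Delta(A,T)$.

**Case $s<1$.** Let $\kappa=2^{-1/s}<1/2$. Let $\chi$ be the Cantor function of the symmetric Cantor set whose $i$-th generation consists of $2^i$ intervals of length $\kappa^i$. An interval shorter than $(1-2\kappa)\kappa^{i-1}$ meets at most one of these, so $\chi$ increases on it by at most $2^{-i}=\kappa^{is}$. Hence $\chi$ is $s$-Hölder, and $\|g\|_s\le C$.

Let $N$ be the largest integer with $2^N\le\max\{1,(\Lambda T)^s\}$. After rescaling the Cantor set to $Z$, take as blocks its $2^N$ intervals of generation $N$ and the gaps between them. The function $g$ is constant on each gap. The second sum in (C.1) is therefore at most
$$2^N\Lambda\kappa^N(A2^{-N})^2\le C\Delta(A,T).$$

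If $N=0$, then $Z$ contributes at most one to the first sum. Otherwise put $t_i=\kappa^{-i}/\Lambda$, so that $t_N\le T$. The contribution of $Z$ is then at most
$$\sum_{i=0}^N2^i\varphi(\Lambda\kappa^i)\le3\sum_{i=0}^{N-1}A\,t_i^{s-1}\Phi(t_i)\le CA\int_{t_0}^{t_N}\Phi(u)u^{s-2}du\le C\mathcal J(A,T).$$

For $T=\infty$, take all the gaps as blocks. They cover $Z$ up to a null set. The same bound applies, and $g(X_1)=g(X_2)$ almost surely. ∎

## Appendix D. Proofs of Theorem 4 and its Corollaries

Write $r=r_n$ and $T_n=T_n(r)$. Since $r\ge n^{-s/(2s+1)}$, we have $T_n\ge r^{-1/s}$.

### Upper bound

Let $A=\lambda r$, where $\lambda>1$ is a constant to be chosen. If $A>1$, use (3) and $V_j\le1$. Otherwise $r<1$, so $\mathcal J(r,T_n)=M$ by continuity. Choose $T$ as follows.

- If $s<1$, take $T=T_n$. Then $\mathcal J(A,T)\ge\lambda M$ and $\Delta(A,T)=\lambda/n$.
- If $s\ge1$, take $T=\lambda^{-1/(2s)}T_n$. By concavity, $\mathcal J(A,T)\ge\lambda^{1/(2s)}M$. Also $\Delta(A,T)=\lambda^2/n$.

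In both cases $T\ge A^{-1/s}$, and $c_1\mathcal J(A,T)>M$ for large $\lambda$. By Proposition 2 and (A4), the left side of (4) then exceeds $c_1\Delta(A,T)$.

The right side of (4) is at most $C_0(1+\Gamma)\lambda^{2-1/s}/n$. In both cases this is a smaller power of $\lambda$ than the one in $\Delta(A,T)$. So (4) holds for a $\lambda$ that depends only on $s$, $m$ and $\Gamma$. Proposition 1 and (3) prove part (a).

The bound on $\mathbb E\sup_xV_j(x)$ also controls the errors at the design points. Hence $\mathbb E(\hat\beta_0-\beta_0)^2\le2\sigma^2/n+Cp^2r^2$. Since $1/n\le r^2$, this gives the upper bound in part (c).

### Lower bound

We use the two-point bound [17, Section 2.2 and Theorem 2.2]. If two sampling laws have Kullback–Leibler divergence at most one, and their targets are at distance $\delta$, then the minimax squared error is at least an absolute constant times $\delta^2$.

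Apply Proposition 3 with $A=\eta r$ and $T=T_n$, where $\eta\in(0,1)$ is a constant. We have
$$\mathcal J(A,T)\le\eta^{\alpha/s}M,\qquad\Delta(A,T)\le1/n.$$
Choose $\eta$ with $C_1\eta^{\alpha/s}\le1/4$. Since $M\ge4$, the design belongs to $\mathcal D(\Phi,M)$.

Compare $f=0$ with $f=c'(g(x_1)-g(x_2))$. The latter has first component $c'(g-\int g)$. If $c'>0$ is small enough in terms of $s$, $L$ and $\sigma$, then $f\in\mathcal F(L)$ and the divergence $n\mathbb Ef(\mathbf X)^2/(2\sigma^2)$ is at most one. Moreover, $\int(g-\int g)^2\ge A^2/8$. This proves part (b) and the lower bound in part (c). ∎

### Proof of Corollary 5

(a) Let $b=\lim_{u\to\infty}\Phi(u)/u$. Fix $\lambda\ge1$ and put $A=\lambda n^{-s/(2s+1)}$. Then
$$K=(A^{1/s}T_n(A))^\alpha=\lambda^{(2+1/s)\alpha/(1+\alpha)}$$
does not depend on $n$. As $n\to\infty$, $H_n(A)$ tends to $bK$ if $s\ge1$, and to $b(K-1)/s$ if $s<1$.

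If $b>0$, this limit exceeds $M$ for large $\lambda$, so $r_n=O(n^{-s/(2s+1)})$. If $b=0$, the limit is zero for every $\lambda$, so $r_nn^{s/(2s+1)}\to\infty$.

(b) Under (5), $H_n(A)\to\infty$ for each fixed $A$, and so $r_n\to0$. If (5) fails, then $H_n(A)\le CA^{\alpha/s}$, and $r_n$ is bounded away from zero.

For identification, suppose two members of $\mathcal F(L)$ agree almost surely. Apply Proposition 2 to their difference divided by $2L$, and let $T\to\infty$. Under (5), a non-constant component would force $\mathbb E\Phi(\rho_j)=\infty$. All components of the difference are therefore constant, and hence zero.

Conversely, suppose $s<1$ and (5) fails. Use Proposition 3 with $T=\infty$ and $A$ so small that $C_1\mathcal J(A,\infty)\le1$. The design is admissible, and the two regression functions in the lower bound agree almost surely. ∎

### Proof of Corollary 6

Let $\eta=q+\alpha-2$, and first suppose $\eta>0$. If $s\ge1$, then $H_n(A)=A^{1/s}T_n(A)^\eta$. If $s<1$, then
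$$H_n(A)=\eta^{-1}\big(A\,T_n(A)^\eta-A^{(2-q)/s}\big).$$
Thus $r<1$ implies $r^{\alpha/s}T_n^\eta\asymp M$. Substituting $T_n^{1+\alpha}=nr^{2-\alpha/s}$ gives $r^{2+d_q/s}\asymp M^\gamma/n$. If $r=1$, the same formulas give $n\le CM^\gamma$.

If $\eta=0$, then $H_n(A)=A(1+s)^{-1}\log(nA^{2+1/s})$, so $r\asymp1/\log n$.

For the logarithmic gauge and $s\ge1$, the equation $r^{1/s}\log_2(1+\sqrt{nr^{2-1/s}})=M$ gives $r\asymp(\log n)^{-s}$. In the remaining cases, (5) fails. ∎

## Appendix E. Proof of Theorem 7

### Part (a)

The designs of Appendix C satisfy $\int h^q=\mathbb E\rho_1^{q-1}$. The lower bound and the failure of identification therefore follow from Appendix D. It remains to prove the upper bound.

Fix $f\in\mathcal F(1)$ and $\tau>0$, and put $v=P(|f|>\tau)$. For $i\in\mathbb Z$, let
$$E_{ji}=\{x:i\tau\le f_j(x)<(i+1)\tau\},\qquad a_{ji}=\operatorname{Leb}(E_{ji}).$$
Define $\theta_0=1$ and $1/\theta_{\nu+1}=1+(q-1)/\theta_\nu$. Then $\theta_\nu$ decreases to $2-q$.

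**Claim.** For each $\nu$ there are index sets $\mathcal G_1,\dots,\mathcal G_p$ such that
$$\sum_{i\notin\mathcal G_j}P(X_j\in E_{ji})\le C_\nu v,\qquad\sum_{i\in\mathcal G_j}a_{ji}^{\theta_\nu}\le C_\nu,\tag{E.1}$$
where $C_\nu$ depends only on $\nu,p,q,m,M$.

For $\nu=0$, take all indices. Suppose the claim holds for $\nu$. Let $\Omega$ be the set on which $|f|\le\tau$ and each $x_l$ lies in a cell indexed by $\mathcal G_l$. Then $P(\Omega^c)\le(1+pC_\nu)v$.

Fix $j$ and put $S_i=\Omega\cap\{x_j\in E_{ji}\}$. Let $\mathcal G_j'$ consist of those $i$ with $a_{ji}>0$ and $P(S_i)\ge\frac12P(X_j\in E_{ji})$. The remaining cells have total probability at most $2P(\Omega^c)$. This is the first inequality for $\nu+1$.

For the second, let $b_i$ be the sum of $\prod_{l\ne j}a_{l\,i_l}$ over all $(i_l)_{l\ne j}\in\prod_{l\ne j}\mathcal G_l$ satisfying
$$\Big|\beta_0/\tau+i+\sum_{l\ne j}i_l\Big|\le p+1.$$
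Then $\operatorname{Leb}(S_i)\le a_{ji}b_i$. Each tuple occurs in at most $2p+3$ of the sums $b_i$. Since $\theta_\nu\le1$, subadditivity gives
$$\sum_ib_i^{\theta_\nu}\le(2p+3)C_\nu^{p-1}.$$

For $i\in\mathcal G_j'$, Hölder's inequality gives $(ma_{ji}/2)^q\le(a_{ji}b_i)^{q-1}\int_{S_i}h^q$. Hence
$$\sum_{i\in\mathcal G_j'}a_{ji}b_i^{1-q}\le(2/m)^qM.$$
With $\theta=\theta_{\nu+1}$, we have $\theta(q-1)/(1-\theta)=\theta_\nu$. A second use of Hölder's inequality yields
$$\sum_{i\in\mathcal G_j'}a_{ji}^\theta\le\Big(\sum_{i\in\mathcal G_j'}a_{ji}b_i^{1-q}\Big)^\theta\Big(\sum_ib_i^{\theta_\nu}\Big)^{1-\theta}.$$
This proves the claim.

Now fix $\nu$ with $\theta=\theta_\nu<\alpha$, which is possible because $2-q<\alpha$. Suppose $\operatorname{osc}f_j=A>0$, and put $\Lambda=A^{1/s}$. Let $k$ be the smallest integer at least $2$ such that
$$k\,a_*^\theta>4C_\nu,\qquad\text{where }a_*=c_0\Lambda k^{-1/\alpha}.$$
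Then $k\le C\Lambda^{-\alpha\theta/(\alpha-\theta)}$.

Take $\tau=A/k$. At least $k/2$ of the bands $[i\tau,(i+1)\tau)$ lie in the range of $f_j$. By (B.1), each of them has $a_{ji}\ge a_*$. By the second inequality in (E.1), fewer than $k/4$ of them are indexed by $\mathcal G_j$. The first inequality then gives $C_\nu v\ge mka_*/4$. Consequently,
$$\mathbb E\min(|f(\mathbf X)|,A)^2\ge\tau^2v\ge c\,\Lambda A^2k^{-1-1/\alpha}\ge c\,A^{2+d/s},\qquad d=\frac{\alpha(1+\theta)}{\alpha-\theta}.$$

Apply Proposition 1 with $A$ equal to a large multiple of $n^{-s/(2s+d)}$. By (3), the risk is $O(n^{-2s/(2s+d)})$. As $\nu\to\infty$, we have $d\to d_q$, which proves part (a).

### Part (b)

Fix an integer $k\ge3$. Partition $[0,1]$ into consecutive intervals $I_{-k},\dots,I_k$, with $|I_i|=e_{|i|}$. Choose the lengths so that
$$e_0=e_1=e_k\ge\tfrac1{10},\qquad0<e_i\le2^{-i}e_{i-1}^q\quad(2\le i<k).$$
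To each $i$, attach indices $i',i''$ with $i+i'+i''=0$. Take $(i',i'')=(-i,0)$ if $|i|\in\{0,1,k\}$, and $(i',i'')=(\operatorname{sgn}i-i,\,-\operatorname{sgn}i)$ otherwise.

For each $j\le3$ and each $i$, spread mass $e_{|i|}/3$ uniformly over a box in $[0,1]^3$. Its $j$-th side is $I_i$, and its other two sides are $I_{i'}$ and $I_{i''}$. Let any further predictors be uniform and independent. The marginal densities lie between $1/3$ and $10$.

For the density of one box, the integral of its $q$-th power is at most $e_{|i|}(e_{|i'|}e_{|i''|})^{1-q}$. This is at most $100^{q-1}$ if $|i|\in\{0,1,k\}$, and at most $2^{-|i|}10^{q-1}$ otherwise. By the triangle inequality, $\|h\|_q$ is bounded by a constant depending only on $q$.

Let $\chi$ be the smooth step of Appendix C, and put
$$\delta=(nk)^{-1/(2s+1)},\qquad g(x)=\delta^s\Big(-k+\sum_y\chi\big((x-y)/\delta\big)\Big),$$
where $y$ runs over the $2k$ interior endpoints of the partition. For large $n$, the transitions are disjoint and $\|g\|_s\le C$, with $C$ independent of $k$. On $I_i$, the function $g$ equals $i\delta^s$ outside the transitions and is within $\delta^s$ of this value inside them.

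Take $f=c'\sum_{j\le3}g(x_j)$, absorbing the means into $\beta_0$. Almost surely, $|f(\mathbf X)|\le3c'\delta^s$, and $f(\mathbf X)=0$ unless some coordinate lies in a transition. That event has probability at most $60k\delta$. For a small $c'$ independent of $k$, we thus have $f\in\mathcal F(L)$ and divergence at most one from the model $f=0$.

Finally, $g=\pm k\delta^s$ on sets of measure at least $1/20$, so $\int(g-\int g)^2\ge k^2\delta^{2s}/10$. The two-point bound gives
$$\liminf_{n\to\infty}\ n^{2s/(2s+1)}\,\mathcal R_n(\mathcal L(q,M))\ge c\,k,$$
with $c>0$ independent of $k$. Since $k$ is arbitrary, part (b) follows. ∎
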